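# A Short Convergence Proof for a Hybrid Spectral Conjugate Gradient Method under a Modified Wolfe Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract** Sulaiman et al. recently proved that the gradients $q_k$ along any infinite run of their hybrid conjugate gradient method, with a modified Wolfe line search, satisfy $\liminf\|q_k\|=0$. They assume a bounded level set and a Lipschitz continuous gradient. This note gives a direct proof of a few lines. The search direction $d_k$ is bounded after multiplication by $\|q_{k-1}\|^2$, and the curvature condition then gives the result. No lower bound on the step length, Zoutendijk condition or argument by contradiction is needed. The same proof yields $\lim\|q_k\|=0$, and requires only that the objective be continuously differentiable and bounded below, with a gradient that is bounded and uniformly continuous on the level set.

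**MSC:** 65K10, 90C52, 90C26

**Keywords:** Hybrid conjugate gradient method; Modified Wolfe line search; Global convergence; Motion control problem

## 1. Introduction

Conjugate gradient (CG) methods store only a few vectors and use no second derivatives. This makes them a common choice for large instances of the problem

$$\min_{x\in\mathbb R^n}\eta(x), \tag{1.1}$$

where $\eta:\mathbb R^n\to\mathbb R$ is continuously differentiable with gradient $q=\nabla\eta$. From a point $x_0$, they generate the iterates

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad k=0,1,2,\ldots, \tag{1.2}$$

where $d_k$ is a search direction. We write $q_k=q(x_k)$ and $y_k=q_{k+1}-q_k$, and $\|\cdot\|$ denotes the Euclidean norm. In this note the step length $\alpha_k>0$ satisfies the modified Wolfe conditions

$$\eta(x_{k+1})-\eta(x_k)\le\phi\alpha_kq_k^Td_k-\sigma\alpha_k^2\|d_k\|^2, \tag{1.3}$$

$$q_{k+1}^Td_k\ge\rho\,q_k^Td_k, \tag{1.4}$$

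with $0<\sigma<\phi<\rho<1$.

The classical directions have the form $d_k=-q_k+\beta_kd_{k-1}$. The Fletcher–Reeves (FR) [2], Dai–Yuan (DY) [3], Hestenes–Stiefel (HS) [4] and Polak–Ribière–Polyak (PRP) [5, 6] methods take

$$\beta_k^{FR}=\frac{\|q_k\|^2}{\|q_{k-1}\|^2},\quad \beta_k^{DY}=\frac{\|q_k\|^2}{d_{k-1}^Ty_{k-1}},\quad \beta_k^{HS}=\frac{q_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\quad \beta_k^{PRP}=\frac{q_k^Ty_{k-1}}{\|q_{k-1}\|^2}. \tag{1.5}$$

Sulaiman et al. [1] combined these four parameters in a method called NH. Similar combinations occur in the families of Nazareth and of Dai and Yuan (see [7]), and the projection by which NH obtains descent was used by Cheng [8]. The main result of [1], Theorem 2.9, states that $\liminf_{k\to\infty}\|q_k\|=0$ if the initial level set is bounded and $q$ is Lipschitz continuous on it.

The proof in [1] is the only one known to us for this method. It bounds $\alpha_k$ from below and deduces the Zoutendijk condition [9] in the form $\sum\|q_k\|^4/\|d_k\|^2<\infty$. It then supposes that the gradients stay away from zero, estimates both coefficients of the direction and the direction itself, and concludes that the same series diverges. Recent proofs for related methods follow a similar plan. For instance, Mohammad et al. [10] and Babaie-Kafaki et al. [11] work with directions that are bounded by construction, and finish by quoting the Zoutendijk condition or a convergence lemma based on it.

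Other tools are also available. The use of the curvature condition (1.4) together with continuity of the gradient goes back to Wolfe [12]. Li et al. [13] proved convergence of a modified CG method without Lipschitz continuity. Mannel [14] showed, by contradiction along a subsequence, that the cluster points of a modified L-BFGS method are stationary when the gradient is only continuous. Grippo and Lucidi [15] and Zhang et al. [16] used a quadratic decrease term, like the one in (1.3), to force $s_k\to0$ in PRP-type methods.

We combine Wolfe's idea and the fact that $s_k\to0$ with one observation: the vectors $\|q_{k-1}\|^2d_k$ are bounded, whether or not the gradients stay away from zero. Inserting them into the curvature condition proves the theorem at once. This removes the step-length bound, the Zoutendijk condition and the contradiction, and no subsequence or outside convergence result takes their place. It also improves $\liminf$ to $\lim$, and needs only boundedness and uniform continuity of $q$ on the level set, with $\eta$ bounded below.

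Section 2 recalls the algorithm and gives the proof. Section 3 applies the result to the motion control problem of [1], and Section 4 concludes.

## 2. Description of the Algorithm

The NH direction of [1] is given by $d_0=-q_0$ and

$$d_k=-q_k+\beta_k^{NH}s_{k-1}-\lambda_k^{NH}q_k,\qquad k\ge1, \tag{2.1}$$

where

$$\beta_k^{NH}=\frac{r_1q_k^Ty_{k-1}+r_2\|q_k\|^2}{r_3\|q_{k-1}\|^2+r_4d_{k-1}^Ty_{k-1}},\qquad \lambda_k^{NH}=\beta_k^{NH}\,\frac{q_k^Ts_{k-1}}{\|q_k\|^2}. \tag{2.2}$$

The algorithm in [1] takes all four weights positive. We allow $r_1,\ldots,r_4\ge0$ with $r_3+r_4>0$, which also includes each parameter in (1.5).

**Remark 2.1.** For $k\ge1$, formula (2.1) can be written as

$$d_k=-q_k+\beta_k^{NH}p_k,\qquad p_k=s_{k-1}-\frac{q_k^Ts_{k-1}}{\|q_k\|^2}\,q_k. \tag{2.3}$$

The vector $p_k$ is the component of $s_{k-1}$ orthogonal to $q_k$. Thus $q_k^Tp_k=0$ and $\|p_k\|\le\|s_{k-1}\|$.

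> **Algorithm 1: The NH method [1]**
>
> **Input:** $x_0\in\mathbb R^n$, $\epsilon\ge0$, $0<\sigma<\phi<\rho<1$, and $r_1,\ldots,r_4\ge0$ with $r_3+r_4>0$. Set $k=0$.
>
> **Step 1:** Stop if $\|q_k\|\le\epsilon$.
>
> **Step 2:** Take $d_0=-q_0$ if $k=0$, and form $d_k$ by (2.1) otherwise.
>
> **Step 3:** Choose $\alpha_k>0$ satisfying (1.3)–(1.4).
>
> **Step 4:** Form $x_{k+1}$ by (1.2), increase $k$ by one and return to Step 1.

As in [1], the convergence statement concerns an infinite run. That is, the algorithm never stops, so that $q_k\neq0$, and Step 3 supplies a step length at every iteration.

The next lemma restates the line search conditions. Both inequalities also appear in [1].

**Lemma 2.2.** *Every iteration of Algorithm 1 satisfies*

$$\phi\alpha_k\|q_k\|^2+\sigma\|s_k\|^2\le\eta(x_k)-\eta(x_{k+1}), \tag{2.4}$$

$$(1-\rho)\|q_k\|^2\le d_k^Ty_k. \tag{2.5}$$

*Proof.* By Remark 2.1 and the choice $d_0=-q_0$, we have $q_k^Td_k=-\|q_k\|^2$. Hence (1.3) is (2.4), and subtracting $q_k^Td_k$ from both sides of (1.4) gives (2.5). ∎

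By (2.5), the denominator of the next parameter $\beta_{k+1}^{NH}$ is positive, so Step 2 is always well defined.

**Assumption 2.3.** The function $\eta$ is continuously differentiable and bounded below, and $q$ is bounded and uniformly continuous on $\mathcal H=\{x:\eta(x)\le\eta(x_0)\}$.

The hypotheses of [1] imply Assumption 2.3, even without the Lipschitz condition. Indeed, if the closed set $\mathcal H$ is bounded, then it is compact. So $\eta$ attains its minimum, and the continuous map $q$ is bounded and uniformly continuous on $\mathcal H$.

**Theorem 2.4.** *Under Assumption 2.3, every infinite run of Algorithm 1 satisfies*

$$\lim_{k\to\infty}\|q_k\|=0.$$

*Proof.* By (2.4), the values $\eta(x_k)$ decrease, so $x_k\in\mathcal H$. These values are bounded below, so they converge, and (2.4) gives $s_k\to0$. By Assumption 2.3, the sequence $\{q_k\}$ is bounded and $y_k\to0$.

For $k\ge1$, applying (2.5) with index $k-1$ to the denominator in (2.2) gives

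$$\|q_{k-1}\|^2\,|\beta_k^{NH}|\le\frac{\big|r_1q_k^Ty_{k-1}+r_2\|q_k\|^2\big|}{r_3+(1-\rho)r_4}.$$

The right side is bounded, and so are $q_k$ and $\|p_k\|\le\|s_{k-1}\|$. By (2.3), the vectors $w_k=\|q_{k-1}\|^2d_k$ are therefore bounded.

Multiplying (2.5) by $\|q_{k-1}\|^2$, we obtain

$$(1-\rho)\|q_{k-1}\|^2\|q_k\|^2\le w_k^Ty_k\longrightarrow0. \tag{2.6}$$

Since $q_k=q_{k-1}+y_{k-1}$, it follows that

$$\|q_k\|^2\le\|q_k\|\|q_{k-1}\|+\|q_k\|\|y_{k-1}\|\longrightarrow0.\qquad ∎$$

This proves Theorem 2.9 of [1] in full. The following remark is not needed for that proof.

**Remark 2.5.** Neither Theorem 2.4 nor the theorem of [1] asserts that Step 3 can be carried out, and it can in fact fail. Take $\eta(x)=\mu x^2/2$ on $\mathbb R$, with $\mu>0$ and $x_0\ne0$. Then (2.5) requires $\alpha_0\ge(1-\rho)/\mu$. Convexity gives $\eta(x_0)-\eta(x_1)\le\alpha_0\|q_0\|^2$, so (2.4) requires $\alpha_0\le(1-\phi)/\sigma$. These requirements are incompatible for small $\mu$.

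One remedy is to take $\sigma=0$, which gives the standard Wolfe conditions. For $0<\phi<\rho<1$, these can be met along every descent direction of a continuously differentiable function that is bounded below [17, Lemma 3.1]. *If $\sigma=0$ and $\mathcal H$ is bounded, every infinite run still satisfies $\liminf\|q_k\|=0$.*

To see this, note that Lemma 2.2 remains valid, so the iterates lie in the compact set $\mathcal H$. Thus $q_k$ and $s_k$ are bounded, and so is $w_k$, exactly as above. Suppose that $\|q_k\|$ stayed away from zero. Then $d_k$ would be bounded, and (2.4) would give $\alpha_k\to0$. Hence $s_k\to0$ and $y_k\to0$, and (2.5) would force $q_k\to0$, a contradiction.

## 3. Application in Motion Control

In [1, Section 3.1], the NH method steers a planar arm with two rods of lengths $\ell_1$ and $\ell_2$. At each time step, the joint angles $\theta=(\theta_1,\theta_2)$ for a target $v\in\mathbb R^2$ are sought by minimizing

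$$\eta(\theta)=\frac12\left\|\begin{bmatrix}\ell_1\cos\theta_1+\ell_2\cos(\theta_1+\theta_2)\\ \ell_1\sin\theta_1+\ell_2\sin(\theta_1+\theta_2)\end{bmatrix}-v\right\|^2. \tag{3.1}$$

This function is $2\pi$-periodic in each angle. Every nonempty level set is therefore unbounded, so the hypotheses stated in [1] do not cover (3.1).

Assumption 2.3 does hold. The function is smooth and nonnegative, and its gradient, being continuous and periodic in both variables, is bounded and uniformly continuous on $\mathbb R^2$. By Theorem 2.4, for every fixed target and every starting point, $q_k\to0$ along any infinite run of Algorithm 1 on (3.1).

## 4. Conclusion

The convergence of the NH method follows from $s_k\to0$ and two uses of the curvature inequality (2.5). At index $k-1$ it shows that $\|q_{k-1}\|^2d_k$ is bounded, and at index $k$ it shows that $\|q_{k-1}\|\|q_k\|\to0$. Under Assumption 2.3, the whole gradient sequence of any infinite run with the modified Wolfe line search therefore tends to zero. This contains the main theorem of [1] and also covers the motion control objective studied there.

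## References

[1] A. Sulaiman, A.B. Abubakar, M. Abdullahi, S.A. Yayangida, S.B. Masu, A new class of hybrid spectral conjugate gradient approach for unconstrained optimization and motion control problems, Bangmod International Journal of Mathematical and Computational Science 12 (2026) 21–42.

[2] R. Fletcher, C.M. Reeves, Function minimization by conjugate gradients, The Computer Journal 7 (1964) 149–154.

[3] Y.H. Dai, Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, SIAM Journal on Optimization 10 (1999) 177–182.

[4] M.R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, Journal of Research of the National Bureau of Standards 49 (1952) 409–436.

[5] E. Polak, G. Ribière, Note sur la convergence de méthodes de directions conjuguées, Revue Française d'Informatique et de Recherche Opérationnelle 3 (16) (1969) 35–43.

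[6] B.T. Polyak, The conjugate gradient method in extremal problems, USSR Computational Mathematics and Mathematical Physics 9 (4) (1969) 94–112.

[7] Y.H. Dai, Y. Yuan, A three-parameter family of nonlinear conjugate gradient methods, Mathematics of Computation 70 (2001) 1155–1167.

[8] W. Cheng, A two-term PRP-based descent method, Numerical Functional Analysis and Optimization 28 (2007) 1217–1230.

[9] G. Zoutendijk, Nonlinear programming, computational methods, in: J. Abadie (Ed.), Integer and Nonlinear Programming, North-Holland, 1970, 37–86.

[10] H. Mohammad, M.S. Muhammad, K. Mohammed, H. Choi, A family of spectral restart conjugate gradient methods with iterative complexity, and their applications to image restoration, arXiv:2612.02940 (2026).

[11] S. Babaie-Kafaki, M. Khoshsimaye-Bargard, A. Mousavi, A family of spectral conjugate gradient algorithms derived by least-squares approximations based on a modified quasi-Newton update with application to a revised robust binary classification model, arXiv:2609.13526 (2026).

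[12] P. Wolfe, Convergence conditions for ascent methods, SIAM Review 11 (1969) 226–235.

[13] B. Li, T. Ni, Z. Zhang, A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient, arXiv:2204.07930 (2022).

[14] F. Mannel, A globalization of L-BFGS and the Barzilai–Borwein method for nonconvex unconstrained optimization, arXiv:2401.03805 (2024).

[15] L. Grippo, S. Lucidi, A globally convergent version of the Polak–Ribière conjugate gradient method, Mathematical Programming 78 (1997) 375–391.

[16] L. Zhang, W. Zhou, D. Li, A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence, IMA Journal of Numerical Analysis 26 (2006) 629–640.

[17] J. Nocedal, S.J. Wright, Numerical Optimization, 2nd ed., Springer, 2006.
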